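\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[comma,authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title{Carbon Leakage and Critical Disagreement\\ in Cournot Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Cournot firms that face affine demand and disagree about the climate response, hence about a carbon tax proportional to warming. The equilibrium of $n$ firms with beliefs $\alpha_i>0$ is unique for all convex costs if and only if $(\sum\alpha_i)(\sum 1/\alpha_i)<(n+2)^2$. For a given connected linear technology with separable convex costs, the largest ratio of expected tax rates that guarantees uniqueness for any number of firms equals a minimal carbon leakage ratio. Strictly beyond either threshold, every nonempty compact subset of the line is, up to translation, the set of equilibrium carbon levels of an economy whose firms differ only in their beliefs. We also determine when mitigation efforts are substitutes in the aggregate and when greater climate concern can raise emissions.
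\end{abstract}

\section{Introduction}

A firm that commits to a plant today will pay for its emissions under future rules, and these rules will depend on how much the climate has warmed. Firms need not agree on that prospect. Warming is roughly proportional to cumulative emissions, but plausible values of the constant of proportionality~$\alpha$ differ by a factor of almost three.\footnote{\cite{MacDougall} find a 5th to 95th percentile range of $0.9$ to $2.5$ degrees Celsius per trillion tonnes of carbon.} \cite{NS} introduced a Cournot model to study the consequences of this disagreement. Their firms make one good by mixing an emission-free and a polluting process, and pay a carbon tax proportional to the temperature increase. The resulting market is orderly, however far apart the beliefs may be. Its equilibrium is unique, the firms emit less when others emit more, and total carbon weakly decreases when any firm becomes more concerned.

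These conclusions matter for policy. They suggest that skeptics weaken the effect of an expected tax without making it unpredictable, and that convincing a firm can do no harm. The proofs, however, are tailored to the two processes. Actual industries burn several fuels, sell several products and operate under capacity limits. The purpose of this paper is to determine how much disagreement such an industry can bear before the three conclusions fail.

We keep the tax and the affine demand of \citep{NS} and allow for any number of goods and general convex costs. Firm $i$'s belief is summarized by $\alpha_i=E_i[\alpha^2]^{1/2}>0$, and its expected tax rate is proportional to $\alpha_i^2$. The question can be asked for given beliefs or for a given technology, and both versions have exact answers.

\begin{enumerate}
\item[1.] \emph{A threshold for beliefs.} The equilibrium of $n$ firms is unique for all convex costs if and only if
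$$
\Big(\sum_{i}\alpha_i\Big)\Big(\sum_{i}\frac1{\alpha_i}\Big)<(n+2)^2 .
$$
Mitigation efforts are substitutes in the aggregate, for all convex costs, if and only if the weak form of this inequality holds with $\alpha_i^2$ in place of $\alpha_i$.

\item[2.] \emph{A threshold for technologies.} To each linear technology we associate a number $\kappa^*\in(1,\infty]$. It is the smallest ratio above one of carbon added to carbon saved, among the elementary ways of reshuffling production. If costs are separable and $\max_{i,j}\alpha_i^2/\alpha_j^2\le\kappa^*$, uniqueness and substitutes hold for any number of firms. If the technology is connected, no larger bound will do.

\item[3.] \emph{Beyond the thresholds, the equilibrium set is arbitrary.} Once either threshold is strictly exceeded, any nonempty compact subset of $\R$ arises, up to translation, as the set of equilibrium carbon levels for suitable market parameters. This is true even if all firms have the same cost function, so that they differ in one number only.

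\item[4.] \emph{Concern can backfire.} For a connected linear technology, total carbon is weakly decreasing in all beliefs, in all economies, if and only if $\kappa^*=\infty$. Thus, the technologies that rule out a perverse effect of climate concern are exactly those that tolerate unlimited disagreement.
\end{enumerate}

The technology of \citep{NS} has $\kappa^*=\infty$. If coal and gas are both available and coal emits twice as much, then $\kappa^*=2$, and views on $\alpha$ that differ by more than a factor $\sqrt2$ can support several equilibria. The mechanism is a self-fulfilling expectation. When high emissions are anticipated, concerned firms fear high taxes and idle their gas plants. Skeptics fill the gap with coal, and emissions are indeed high.

Several strands of literature are related. The sufficiency of the inequality in~1.\ follows from the weighted monotonicity method of \cite{Rosen}, with weights $1/\alpha_i$. Our point is that this method is exact. More generally, we show that if firms disagree about the slopes of all prices, Rosen's condition is \emph{necessary} for uniqueness under all convex costs. The model is also close to atomic splittable congestion games with player-specific costs. There, uniqueness for all costs has been derived from the structure of the strategy sets, for nearly parallel networks by \cite{RS}, for a class of polymatroids by \cite{HT}, and recently for all polymatroids by \cite{Harksb}.\footnote{See also \citep{Harksa} on monotonicity and uniqueness for nonlinear resource costs.} Those results identify structures for which heterogeneity is harmless, whereas~2.\ gives the admissible amount of heterogeneity for every connected linear technology. That environmental policy in an oligopoly can shift production to dirtier firms, and even raise pollution, is well known \citep{Levin,Babiker,Fowlie}. The link between the size of this leakage and the uniqueness of equilibrium seems to be new. The determinant expansion in our proof of~2.\ follows the injectivity theory for chemical reaction networks \citep{CF,BDB}, and~3.\ is in the spirit of the theorem of \cite{MC} on the equilibrium prices of exchange economies.

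Section~\ref{se:eq} presents the model and the two thresholds, and Section~\ref{se:ex} computes them in examples. Section~\ref{se:cs} treats comparative statics, Section~\ref{se:several} allows for disagreement about several prices, and Section~\ref{se:concl} concludes. The uniqueness statements of Section~\ref{se:eq} are proved in Appendix~\ref{ap:unique} and their converses in Appendix~\ref{ap:constr}. Appendices~\ref{ap:cs} and~\ref{ap:several} contain the remaining proofs.

\section{Equilibrium}\label{se:eq}

There are $n$ firms and $m\geq1$ goods. Firm $i$ chooses $y_i=(k_i,q_{i1},\dots,q_{im})$, consisting of its carbon emission and its production quantities. The totals are
$$
K=K_{ex}+\sum_i k_i,\qquad Q_\ell=\sum_i q_{i\ell},\qquad Y=(K,Q_1,\dots,Q_m),
$$
where $K_{ex}\ge0$ is exogenous carbon. Good $\ell$ sells at the price $A_\ell-\gamma_\ell Q_\ell$, where $\gamma_\ell>0$. As in \citep{NS}, the temperature increases by $\alpha K$ and a unit of carbon is taxed at the rate $b\alpha^2K$ for a constant $b>0$. Firms agree to disagree about the distribution of $\alpha$. We set
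$$
\alpha_i=E_i[\alpha^2]^{1/2}\in(0,\infty),\qquad \beta_i=b\alpha_i^2
$$
and refer to either number as the \emph{belief} of firm $i$. Its expected profit is
\begin{equation}\label{eq:profit}
\sum_{\ell=1}^m (A_\ell-\gamma_\ell Q_\ell)q_{i\ell}-\beta_iKk_i-C_i(y_i).
\end{equation}
The cost $C_i:\R^{1+m}\to\R\cup\{\infty\}$ is convex and lower semicontinuous, and the feasible set $\{C_i<\infty\}$ is a nonempty bounded subset of $\R_+^{1+m}$. These data form an \emph{economy}. An \emph{equilibrium} is a profile $(y_i)$ in which every firm maximizes~\eqref{eq:profit} given the choices of the others. We say that the firms are \emph{identical} if $C_1=\dots=C_n$; their beliefs may still differ. Every economy has an equilibrium (Lemma~\ref{le:exist}).

\subsection{Given Beliefs}

We measure the heterogeneity of a vector $\mu\in(0,\infty)^n$ by
$$
H(\mu)=\Big(\sum_i\mu_i\Big)\Big(\sum_i\frac1{\mu_i}\Big)=n^2+\sum_{i<j}\frac{(\mu_i-\mu_j)^2}{\mu_i\mu_j}.
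$$
This index does not change if $\mu$ is rescaled or its entries are inverted.

\begin{theorem}\label{th:beliefs}
Fix beliefs $\alpha_1,\dots,\alpha_n$ and let $H=H(\alpha_1,\dots,\alpha_n)$.
\begin{enumerate}[(i)]
\item If $H<(n+2)^2$, every economy with these beliefs has a unique equilibrium.
\item If $H\ge(n+2)^2$, some economy with these beliefs, one good and identical firms has a continuum of equilibria. If $H>(n+2)^2$ and $\cK\subset\R$ is nonempty and compact, there is an economy with these beliefs, one good and identical firms in which the set of equilibrium values of $K$ is a translate of $\cK$.
\end{enumerate}
\end{theorem}

Two firms satisfy the condition in (i) as long as their beliefs $\alpha_i$ differ by a factor less than $7+4\sqrt3\approx13.9$. Competition quickly erodes this tolerance. If half of the firms have $\alpha_i=0.9$ and half have $\alpha_i=2.5$, then $H=(17n/15)^2$ and the condition reads $n<15$. For large $n$ and nearby beliefs, it asks approximately that the variance of $\log\alpha_i$ across firms be below $4/n$. In a large industry, a guarantee of uniqueness must therefore come from the technology.

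\subsection{Given Technology}

We describe production by linear activity analysis. A \emph{plan} is a vector $x=(x_0,\dots,x_N)$, where $N\ge m$. Its \emph{market part} $(x_0,\dots,x_m)$ lists the emission and the outputs. The other coordinates are internal to the firm, for instance the levels at which processes are run or the use of a shared facility. A \emph{technology} is a linear subspace $L\subseteq\R^{1+N}$ containing a strictly positive vector. It records the physical relations between these quantities. An economy \emph{has technology $L$} if
\begin{equation}\label{eq:sep}
C_i(y)=\min\Big\{\sum_{e=0}^N c_{ie}(x_e):\ x\in L \text{ has market part } y\Big\},
\end{equation}
where each $c_{ie}$ is convex and continuous on a compact interval of $\R_+$ and infinite elsewhere, and $\min\emptyset=\infty$. Thus, unit costs, rising marginal costs and capacity limits are arbitrary and may be firm-specific.

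A \emph{move} is a nonzero vector of $L$ whose support is minimal. Typical moves are running one process at a higher level, or switching fuel at constant output. Up to scaling, there are finitely many moves. We call $L$ \emph{connected} if for every coordinate $e$ there is a move $v$ with $v_0\neq0$ and $v_e\ne0$. This excludes lines of business that have no physical link to carbon.

Next, we combine moves, possibly of different firms, in such a way that the markets for some goods are undisturbed. A \emph{reshuffle} consists of a set $J\subseteq\{1,\dots,m\}$ and moves $v^1,\dots,v^p$ whose restrictions to the coordinates $\{0\}\cup J$ are linearly independent and satisfy
\begin{equation}\label{eq:reshuffle}
\sum_j v^j_0=1,\qquad \sum_j v^j_\ell=0\quad\text{for }\ell\in J.
\end{equation}
Some of these moves add carbon and others may save carbon. The quotient
$$
\frac{\sum_j (v^j_0)^+}{\sum_j (v^j_0)^-}\in(1,\infty]
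$$
is the \emph{leakage ratio} of the reshuffle. There are finitely many reshuffles, and we denote by $\kappa^*=\kappa^*(L)\in(1,\infty]$ the smallest leakage ratio. It does not involve costs, demand or the number of firms.

\begin{theorem}\label{th:tech}
Fix a technology $L$ and $\kappa\in[1,\infty)$. Consider the economies with technology $L$, any number of firms, and $\max_{i,j}\alpha_i^2/\alpha_j^2\le\kappa$.
\begin{enumerate}[(i)]
\item If $\kappa\le\kappa^*$, each of them has a unique equilibrium.
\item Let $\kappa>\kappa^*$ and let $L$ be connected. For every nonempty compact $\cK\subset\R$, there is such an economy with identical firms in which the set of equilibrium values of $K$ is a translate of $\cK$.
\end{enumerate}
\end{theorem}

To see why the leakage ratio appears, suppose that firms anticipate one more unit of total carbon, so that firm $i$'s marginal tax rises by $\beta_i$. Take a reshuffle that adds $S_+$ units of carbon and saves $S_-<S_+$ units. If skeptics do the adding and believers do the saving, the expected tax bill for the reshuffle changes by $\beta_{\min}S_+-\beta_{\max}S_-$. This is negative precisely when $\beta_{\max}/\beta_{\min}>S_+/S_-$. In that case, the prospect of more carbon encourages a reallocation that creates more carbon. Part~(i) says that no other mechanism, however many goods and constraints are involved, can produce multiplicity at a lower level of disagreement.

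\section{Examples}\label{se:ex}

\subsection{One Good}

\begin{example}[Menu of processes]\label{ex:menu}
One good can be made by $p$ processes with distinct carbon intensities $r_1,\dots,r_p\geq0$, not all zero:
$$
L=\Big\{\Big(\sum_j r_js_j,\ \sum_j s_j,\ s_1,\dots,s_p\Big):\ s\in\R^p\Big\}.
$$
Running a single process is a move, and so is switching between two processes at constant output. Hence $L$ is connected. By minimality of the support, a move that changes both carbon and output involves a single process. A reshuffle with finite leakage ratio must consist of two such moves, one process replacing another. Therefore
$$
\kappa^*=\min\{r_j/r_{j'}:\ r_j>r_{j'}>0\}.
$$
For the intensities $0$ and $1$ we have $\kappa^*=\infty$. This recovers the uniqueness theorem of \cite{NS} for positive beliefs, now with firm-specific convex costs.\footnote{Production is unbounded in their model, but a large capacity limit does not alter the equilibria.} On the other hand, $p\geq2$ positive intensities within a factor $R$ of one another give $\kappa^*\le R^{1/(p-1)}$. The richer the menu, the less disagreement it tolerates.
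\end{example}

The economies built in the proofs of our converse statements have specially designed costs and a large $K_{ex}$. Multiplicity itself needs neither.

\begin{example}[Coal and gas]\label{ex:coal}
There are 48 identical firms, the price is $400-Q$, and $K_{ex}=0$. Each firm owns a gas plant with intensity 1 and unit cost 86, and a coal plant with intensity 2 and unit cost 164. Both have capacity 4. Half of the firms are believers with $\beta_i=1$ and half are skeptics with $\beta_i=1/4$. Suppose that each believer produces $g$ units from gas, and each skeptic produces 4 units from gas and $s$ units from coal. The marginal profits of gas for a believer and of coal for a skeptic are
$$
122-50g-72s\qquad\text{and}\qquad 86-36g-50s.
$$
For any firm, the marginal profit of gas exceeds that of coal by more than 78. Checking signs, we find three equilibria:
$$
\begin{array}{c|ccc}
(g,s) & (2.44,\,0) & (1,\,1) & (0,\,1.72)\\ \hline
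Q & 154.56 & 144 & 137.28\\
K & 154.56 & 168 & 178.56
\end{array}
$$
The last has the lowest output and the highest emissions. If exogenous carbon is added, the marginal profit of coal in the first equilibrium becomes $0.22K_{ex}-1.84$. That equilibrium disappears as $K_{ex}$ passes $92/11$, whereas the last one persists. The market thus has a tipping point, although the climate in the model has none.
\end{example}

\subsection{Several Goods}

\begin{example}[Flow technologies]\label{ex:flow}
Let $L$ be the space of circulations of a directed graph without loops whose arcs are the coordinates. Suppose that the arcs for carbon and for the goods all meet one node $o$. Then $\kappa^*=\infty$.

Indeed, moves are multiples of simple cycles, and these use at most two arcs at $o$. Orient the market arcs away from $o$ and let $\e_\ell$ denote the unit vectors. The restriction to $\{0\}\cup J$ of a move in a reshuffle is then a multiple of $\e_\ell-\e_{\ell'}$ or of $\e_\ell$. Regard the former as an edge between $\ell$ and $\ell'$, and the latter as an edge from $\ell$ to a root. Linear independence means that the edges form a forest, and by~\eqref{eq:reshuffle} this forest is a path from $0$ to the root. Hence only one move changes carbon.\footnote{The structure in this example is akin to the polymatroid setting of \citep{HT,Harksb}.}

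A special case is an economy with $m$ goods, each having one clean process and one polluting process with intensity $r_\ell>0$. Choose units such that $r_\ell=1$. Carbon flows from $o$ to a hub, the polluting process for good $\ell$ from the hub to a node $\ell$, the clean process from $o$ to $\ell$, and sales from $\ell$ to $o$.
\end{example}

\begin{example}[Shared capacity]
In that special case, let $m=2$ and $r_1<r_2$ in the original units. Add a coordinate $q_1+q_2$ for a facility used by both goods. Now one firm can shift a unit of polluting production from good 2 to good 1, saving $r_2-r_1$, while another makes up the missing unit of good 2, adding $r_2$. After scaling, this is a reshuffle with $J=\{2\}$. Thus $\kappa^*\le r_2/(r_2-r_1)$, which is close to one when good 1 is nearly clean.
\end{example}

\section{Comparative Statics}\label{se:cs}

We first ask how the industry responds when emitters outside the market mitigate less. We say that an economy has \emph{aggregate substitutes} if its equilibrium is unique for every value of $K_{ex}\geq0$ and the firms' emissions $\sum_ik_i$ are weakly decreasing in $K_{ex}$.

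\begin{theorem}\label{th:subst}
(a) Fix beliefs $\alpha_1,\dots,\alpha_n$.
\begin{enumerate}[(i)]
\item If $H(\alpha_1^2,\dots,\alpha_n^2)\le(n+2)^2$, every economy with these beliefs has aggregate substitutes.
\item Otherwise, there is an economy with these beliefs, one good and identical firms such that for $K_{ex}$ in some open interval, the equilibrium is unique and $\sum_ik_i$ is strictly increasing in $K_{ex}$.
\end{enumerate}
(b) Consider the economies of Theorem~\ref{th:tech}.
\begin{enumerate}[(i)]
\item If $\kappa\le\kappa^*$, each of them has aggregate substitutes.
\item If $\kappa>\kappa^*$ and $L$ is connected, there is one with identical firms such that for $K_{ex}$ in some open interval, the equilibrium is unique and $\sum_ik_i$ is strictly increasing in $K_{ex}$. The slope can be made arbitrarily large.
\end{enumerate}
\end{theorem}

For given beliefs, there is thus an intermediate range in which the equilibrium is always unique but mitigation efforts can be complements. For a given connected technology and an unrestricted number of firms, the two properties are lost at the same point. The reason is that a positive feedback can be amplified by replicating the firms that cause it.

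Next, we vary the beliefs.

\begin{theorem}\label{th:backfire}
Fix a technology $L$.
\begin{enumerate}[(i)]
\item If $\kappa^*=\infty$, then in every economy with technology $L$, the total carbon $K$ is weakly decreasing in the belief of each firm.
\item Let $\kappa^*<\infty$ and let $L$ be connected. There are economies with technology $L$, identical firms and $\max_{i,j}\alpha_i^2/\alpha_j^2$ arbitrarily close to one, in which a small increase in the belief of one firm strictly increases $K$. The equilibrium is unique before and after the change.
\end{enumerate}
\end{theorem}

In (ii), the newly concerned firm retreats along a carbon-saving move of a reshuffle, and prices lead its competitors to complete that reshuffle. This effect does not rely on substantial disagreement. What disagreement above $\kappa^*$ adds is that the resulting carbon reinforces the retreat which caused it.

\section{Disagreement about Several Prices}\label{se:several}

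Firms may also disagree about demand, about the taxes on other pollutants, or about the probabilities of scenarios in which they will trade. To cover these cases, let firm $i$'s expected profit be
\begin{equation}\label{eq:general}
\sum_{\ell=0}^m (A_{i\ell}-\beta_{i\ell}Y_\ell)y_{i\ell}-C_i(y_i)
\end{equation}
with arbitrary intercepts $A_{i\ell}\in\R$ and slopes $\beta_{i\ell}>0$.

\begin{theorem}\label{th:several}
Fix the intercepts and slopes. The game~\eqref{eq:general} has a unique equilibrium for all cost functions $C_1,\dots,C_n$ as in~\eqref{eq:profit} if and only if there are weights $\lambda_1,\dots,\lambda_n>0$ such that
\begin{equation}\label{eq:rosen}
H(\lambda_1\beta_{1\ell},\dots,\lambda_n\beta_{n\ell})<(n+2)^2\quad\text{for all }0\le\ell\le m.
\end{equation}
\end{theorem}

By Lemma~\ref{le:form}, condition~\eqref{eq:rosen} states that the revenues in~\eqref{eq:general} are diagonally strictly concave in the sense of \cite{Rosen}. In this class of games, then, no uniqueness criterion that ignores the costs can improve on Rosen's. In the model of Section~\ref{se:eq}, the weights $\lambda_i=1/\alpha_i$ divide the heterogeneity evenly between the carbon market and the goods markets. This explains why $\alpha_i$, rather than $\alpha_i^2$, appears in Theorem~\ref{th:beliefs}.

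\section{Conclusion}\label{se:concl}

A tax indexed to future warming turns each firm's view of the climate into a private carbon price. We have found the exact limits, in terms of beliefs and in terms of linear technologies, within which these private prices are certain to produce a unique outcome. Outside these limits, firms with the same costs may coordinate on very different emissions. For a regulator, the relevant features of an industry are the number of competitors, the dispersion of their beliefs and the ways in which production can be reshuffled among them. Processes of similar carbon intensity make the market more fragile, because a small difference in beliefs can then reverse the effect of the tax.

Our analysis is static, and it uses both that demand is affine and that the tax rate is linear in total carbon. The thresholds are worst-case statements: a particular economy may have a unique equilibrium although both are exceeded. We have not addressed how the market selects among several equilibria, or how a regulator could influence that selection.

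\appendix

\section{Existence and Uniqueness of Equilibrium}\label{ap:unique}

Let $a=(0,A_1,\dots,A_m)$, $D_i=\diag(\beta_i,\gamma_1,\dots,\gamma_m)$ and $\ip{y,y'}_i=y\cdot D_iy'$. Then~\eqref{eq:profit} equals $a\cdot y_i-\ip{Y,y_i}_i-C_i(y_i)$. When two equilibria are compared, the second is marked with primes and $\Delta$ denotes the second minus the first.

\begin{lemma}\label{le:exist}
For $Y\in\R^{1+m}$, let $R_i(Y)$ be the unique maximizer of
\begin{equation}\label{eq:aux}
y\mapsto a\cdot y-\ip{Y,y}_i-\tfrac12\ip{y,y}_i-C_i(y).
\end{equation}
A profile $(y_i)$ with totals $Y$ is an equilibrium if and only if $y_i=R_i(Y)$ for all $i$. An equilibrium exists. Any two equilibria, possibly for different values of $K_{ex}$, satisfy
\begin{equation}\label{eq:mono}
\ip{\Delta y_i,\Delta y_i+\Delta Y}_i\le0\quad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
The profit is concave in the firm's own choice. Hence $y_i$ is a best response if and only if $a-D_i(Y+y_i)\in\partial C_i(y_i)$, which is also the optimality condition for~\eqref{eq:aux}. Monotonicity of $\partial C_i$ gives~\eqref{eq:mono}. As~\eqref{eq:aux} is strongly concave, $R_i$ is continuous. The map $Y\mapsto K_{ex}\e_0+\sum_iR_i(Y)$ has bounded range, so it has a fixed point by Brouwer's theorem.
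\end{proof}

\begin{lemma}\label{le:form}
For $\mu\in(0,\infty)^n$ and $u\in\R^n$, let $U=\sum_iu_i$ and $B_\mu(u)=\sum_i\mu_iu_i(u_i+U)$. Then
$$
B_\mu(u)\ge\frac{(n+2)^2-H(\mu)}{4\sum_i\mu_i^{-1}}\,U^2.
$$
For given $U$, equality holds at
\begin{equation}\label{eq:extremal}
u_i=\frac U2\bigg(\frac{(n+2)\mu_i^{-1}}{\sum_j\mu_j^{-1}}-1\bigg).
\end{equation}
In particular, $B_\mu$ is positive definite if and only if $H(\mu)<(n+2)^2$, and positive semidefinite if and only if $H(\mu)\le(n+2)^2$.
\end{lemma}

\begin{proof}
We have $B_\mu(u)=\sum_i\mu_i(u_i+U/2)^2-U^2\sum_i\mu_i/4$ and $\sum_i(u_i+U/2)=(n+2)U/2$. The first two claims follow from the Cauchy--Schwarz inequality. For the last, note also that $B_\mu(u)=\sum_i\mu_iu_i^2$ when $U=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:beliefs}\,(i)]
Given two equilibria, divide~\eqref{eq:mono} by $\alpha_i$ and sum over $i$:
$$
b\,B_{(\alpha_i)}\big((\Delta k_i)_i\big)+\sum_\ell\gamma_\ell\, B_{(1/\alpha_i)}\big((\Delta q_{i\ell})_i\big)\le0.
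$$
All these forms are positive definite by Lemma~\ref{le:form}, so the equilibria coincide.
\end{proof}

We turn to a fixed technology $L$. We use the decomposition theorem of \cite{Rock}: every $z\in L$ is a finite sum of moves $v$ that conform to $z$, meaning that $v_ez_e>0$ whenever $v_e\neq0$.

\begin{lemma}\label{le:moves}
Let $C_i$ have the form~\eqref{eq:sep} and let $Y,Y'\in\R^{1+m}$. Then $R_i(Y')-R_i(Y)$ is a finite, possibly empty, sum of market parts $w$ of moves, each of which satisfies $\ip{w,Y'-Y}_i<0$.
\end{lemma}

\begin{proof}
For a plan $x$ with market part $y$, put $\varphi(x)=\frac12\ip{y,y}_i+\sum_ec_{ie}(x_e)$. Let $x,x'\in L$ attain the minimum in~\eqref{eq:sep} for $R_i(Y)$ and $R_i(Y')$. Write $x'-x$ as a sum of conforming moves, and let $v$ be one of them with market part $w\ne0$. The plans $x+v/2$ and $x'-v/2$ belong to $L$, lie coordinatewise between $x$ and $x'$, and have the sum $x+x'$. Since $\varphi$ is separable, convex, and strictly convex in the market coordinates,
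$$
\varphi(x+v/2)+\varphi(x'-v/2)<\varphi(x)+\varphi(x').
$$
Optimality in~\eqref{eq:aux} yields
\begin{align*}
\tfrac12\big(a\cdot w-\ip{Y,w}_i\big)&\le\varphi(x+v/2)-\varphi(x),\\
-\tfrac12\big(a\cdot w-\ip{Y',w}_i\big)&\le\varphi(x'-v/2)-\varphi(x').
\end{align*}
Adding these inequalities gives the claim.
\end{proof}

The leakage ratio enters through an identity for determinants. Let $|J|=p-1$ and let $W$ be the $p\times p$ matrix whose columns are the restrictions of moves $v^1,\dots,v^p$ to $\{0\}\cup J$. Let $W_\beta$ arise from $W$ by replacing each $v_0^j$ with $\beta_jv_0^j$. If $W$ is invertible and $t=W^{-1}\e_0$, then
\begin{equation}\label{eq:det}
\det W_\beta=\det W\cdot\sum_j\beta_jt_jv_0^j,
\end{equation}
because $W_\beta W^{-1}$ agrees with the identity outside of row $0$, and the sum is its diagonal entry in that row.

\begin{lemma}\label{le:minors}
Let $w^j$ be finitely many market parts of moves and let $\beta_j>0$ satisfy $\beta_j/\beta_{j'}\le\kappa^*$ for all $j,j'$. Define $D_j$ and $\ip{\cdot,\cdot}_j$ from $\beta_j$ as above. Suppose that $Z\in\R^{1+m}$ and $\delta\ge0$ satisfy
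$$
Z=\delta\e_0+\sum_jw^j\qquad\text{and}\qquad\ip{w^j,Z}_j<0\ \text{ for all }j.
$$
Then $0\le Z_0\le\delta$. If $\delta=0$, then $Z=0$.
\end{lemma}

\begin{proof}
Put $\sigma_j=-1/\ip{w^j,Z}_j>0$ and $G=\sum_j\sigma_jw^j(D_jw^j)^\top$, so that $(I+G)Z=\delta\e_0$. We claim that all principal minors of $G$ are nonnegative.

By the Cauchy--Binet formula, a principal minor that omits the index $0$ is a sum of positive multiples of squared determinants. The principal minor on $\{0\}\cup J$ is a sum of positive multiples of products $\det W\det W_\beta$, one for each choice of $|J|+1$ of the moves. Consider such a product with $W$ invertible, and let $t=W^{-1}\e_0$. The moves $t_jv^j$ with $t_j\ne0$ form a reshuffle, whose leakage ratio is at least $\kappa^*$. Hence
$$
\sum_j\beta_jt_jv_0^j\ \ge\ \beta_{\min}\sum_j(t_jv_0^j)^+-\beta_{\max}\sum_j(t_jv_0^j)^-\ \ge\ 0,
$$
and the claim follows from~\eqref{eq:det}.

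Now $d=\det(I+G)$ is the sum of all principal minors of $G$, the empty one being $1$. The cofactor $d_0$ of $I+G$ at the position $(0,0)$ is the sum of those that omit the index $0$. Thus $1\le d_0\le d$. It follows that $I+G$ is invertible, and $Z_0=\delta d_0/d$ by Cramer's rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tech}\,(i)]
Given two equilibria, decompose every $\Delta y_i$ by Lemma~\ref{le:moves} and attach to each summand the belief of its firm. Lemma~\ref{le:minors} with $Z=\Delta Y$ and $\delta=0$ shows that $Y'=Y$. Hence $y_i'=R_i(Y)=y_i$ for all $i$.
\end{proof}

\section{Economies with Identical Firms}\label{ap:constr}

The converse statements require different firms to be marginal in different directions. We show that a single cost function can sort the firms in this way, using only their beliefs.

Let $L$ be connected. A \emph{configuration} consists of demand slopes $\gamma_\ell>0$ and types $j=1,\dots,p$. Type $j$ has $n_j\geq1$ firms, a belief $\beta_j>0$, and a move $v^j$ with market part $w^j\ne0$. The beliefs of different types are distinct. The matrix of the configuration is
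$$
M_{jj'}=n_{j'}\ip{w^j,w^{j'}}_j+\mathbf 1_{j=j'}\ip{w^j,w^j}_j.
$$

\begin{lemma}\label{le:sort}
Fix a configuration, nonempty compact intervals $T_j\subset\R$, and continuous nondecreasing functions $\psi_j:T_j\to\R$. There are plans $x^j\in L$ and an economy with technology $L$, identical firms, $K_{ex}>0$ and the given slopes and beliefs, with the following properties.
\begin{enumerate}[(i)]
\item The equilibria coincide with those of the game in which the firms of type $j$ are confined to the plans $x^j+T_jv^j$. This remains true after sufficiently small changes of $K_{ex}$ and the beliefs.
\item The equilibria are the profiles in which all firms of type $j$ choose the market part of $x^j+t_jv^j$, where $t\in\prod_jT_j$ solves
\begin{equation}\label{eq:VI}
(u-t_j)\big(\psi_j(t_j)+(Mt)_j\big)\ge0\quad\text{for all }u\in T_j,\ 1\le j\le p.
\end{equation}
Their total carbon is $K=K^0+\sum_jn_jv_0^jt_j$, where $K^0=K_{ex}+\sum_jn_jx_0^j$. If $K_{ex}$ is changed by a small amount $\delta$, the term $\beta_jv_0^j\delta$ is added to $(Mt)_j$ in~\eqref{eq:VI}.
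\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: There are $\xi\in L$ and $\eta\in\e_0+L^\perp$ with $\xi_e\eta_e>0$ for all $e$.}
For $h\in(0,\infty)^{1+N}$, let $\xi(h)$ minimize $\frac12\sum_eh_e\xi_e^2-\xi_0$ over $L$. Each $\xi_e(h)$ is a rational function of $h$. Given $e$, choose a move $v$ with $v_0v_e\ne0$. Set $h=1$ on its support and let $h\to\infty$ elsewhere. The vectors of $L$ supported in the support of $v$ are the multiples of $v$, so $\xi(h)\to v_0v/|v|^2$. Therefore no $\xi_e(\cdot)$ vanishes identically, and for some $h$ all coordinates of $\xi=\xi(h)$ are nonzero. Put $\eta_e=h_e\xi_e$. The first-order condition states that $\eta-\e_0\in L^\perp$.

\emph{Step 2: Capacities.}
Let $x^j=\bar x-\rho\beta_j\xi$ and $I_{je}=x^j_e+T_jv^j_e$. Choose $\rho$ so large that for each $e$, the intervals $I_{1e},\dots,I_{pe}$ are disjoint and ordered like the numbers $-\beta_j\xi_e$. Then choose $\bar x\in L$ so large that they all lie in $(0,\infty)$. The common cost $c_e$ will be finite exactly on the convex hull of $\bigcup_jI_{je}$. Fix the intercepts $A_\ell$ arbitrarily. It remains to choose $K_{ex}$ and the costs. Below, $O(1)$ denotes a bound independent of $K_{ex}$. In particular, feasible plans are $O(1)$ and feasible totals satisfy $Y=K_{ex}\e_0+O(1)$.

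\emph{Step 3: Costs.}
Let $y^j$ be the market part of $x^j$ and $Y^0=K_{ex}\e_0+\sum_jn_jy^j$. Let $\pi^j\in\R^{1+N}$ be the vector $a-D_j(Y^0+y^j)$, extended by zeros, and put
$$
g^j=\pi^j-\beta_jK_{ex}(\eta-\e_0).
$$
Then $g^j-\pi^j\in L^\perp$ and $g^j=-\beta_jK_{ex}\eta+O(1)$. For each $j$, select a coordinate $e(j)$ in the support of $v^j$. We define $c_e$ through its derivative. On $I_{je}$, set
$$
c_e'(x_e^j+tv_e^j)=\begin{cases}g_e^j+\psi_j(t)/v_e^j& \text{if }e=e(j),\\ g_e^j&\text{otherwise.}\end{cases}
$$
This is nondecreasing on $I_{je}$, and it is no constraint if $I_{je}$ is a point. In the gap between neighboring intervals $I_{je}$ and $I_{j'e}$, set $c_e'=(g_e^j+g_e^{j'})/2$.

By Step 1, for large $K_{ex}$ the numbers $g_e^1,\dots,g_e^p$ are ordered like the intervals, and their differences tend to infinity with $K_{ex}$. Hence $c_e$ is convex. Moreover, the function $u\mapsto c_e(u)-g_e^ju$ is $O(1)$-Lipschitz on $I_{je}$, and it increases at a rate of at least $\Lambda$ as $u$ moves away from $I_{je}$, where $\Lambda\to\infty$ as $K_{ex}\to\infty$.

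\emph{Step 4: Sorting.}
Fix a type $j$ and feasible totals $Y$. As $g^j-\pi^j\in L^\perp$, maximizing~\eqref{eq:aux} amounts to maximizing
$$
f(x)=\Big[a\cdot y-\ip{Y,y}_j-\tfrac12\ip{y,y}_j-\pi^j\cdot x\Big]-\sum_e\big[c_e(x_e)-g_e^jx_e\big]
$$
over feasible $x\in L$, where $y$ is the market part of $x$. The first bracket is $O(1)$-Lipschitz on the feasible plans. Let $d(x)=\sum_e\dist(x_e,I_{je})$. Since $v^j$ has minimal support, the polyhedron $\{x\in L:d(x)=0\}$ is the segment $x^j+T_jv^j$. By the theorem of \cite{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Thus, for each feasible $x\in L$ there is $\hat x$ on the segment with $|x-\hat x|\le O(1)\,d(x)$. Step~3 now gives
$$
f(x)\le f(\hat x)-\big(\Lambda-O(1)\big)d(x).
$$
Fix $K_{ex}$ so large that the factor of $d(x)$ is positive. Then all maximizers of $f$ lie on the segment. This persists under small changes of $K_{ex}$ and the beliefs, with the costs held fixed, since such changes add to $f$ a function with small Lipschitz constant. Lemma~\ref{le:exist} yields (i).

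On the segment, the derivative of $t\mapsto f(x^j+tv^j)$ is $-\ip{w^j,Y-Y^0+tw^j}_j-\psi_j(t)$. It is strictly decreasing, so all firms of type $j$ choose the same $t_j$. Inserting $Y-Y^0=\delta\e_0+\sum_{j'}n_{j'}t_{j'}w^{j'}$ gives (ii).
\end{proof}

A \emph{P-matrix} is a square matrix whose principal minors are all positive. For such a matrix $P$ and any $z\ne0$, there is an index $j$ with $z_j(Pz)_j>0$ \citep{FP}. Two solutions $t,t'$ of~\eqref{eq:VI} satisfy $(t'_j-t_j)(M(t'-t))_j\le0$ for all $j$. Hence a system of that form has at most one solution if its matrix is a P-matrix.

\begin{lemma}\label{le:any}
Suppose that a configuration has $\det M<0$. Then $T_j$ and $\psi_j$ in Lemma~\ref{le:sort} can be chosen to achieve either of the following.
\begin{enumerate}[(i)]
\item The set of equilibrium values of $K$ is $K^0+\cK$, for a given nonempty compact $\cK\subset\R$.
\item For all exogenous carbon levels near $K_{ex}$, the equilibrium is unique and $dK/dK_{ex}$ exceeds a given number.
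\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a minimal set of types whose principal submatrix satisfies $\det M_S<0$, and set $T_j=\{0\}$ for $j\notin S$. For small $s>0$, the matrix $\tilde M=M_S+sI$ has negative determinant, whereas all its proper principal minors are positive. Label the types so that $1\in S$ and let $S'=S\setminus\{1\}$. Define $z\in\R^S$ by $z_1=1$ and $(\tilde Mz)_j=0$ for $j\in S'$. Then
$$
(\tilde Mz)_1=\frac{\det\tilde M}{\det\tilde M_{S'}}=:-\chi<0.
$$
The number $\theta=\sum_{j\in S}n_jv_0^jz_j$ is nonzero. Otherwise, the definition of $M$ would give
$$
-n_1\chi=\sum_{j\in S}n_jz_j(\tilde Mz)_j=\sum_{j\in S}n_j\big(s+\ip{w^j,w^j}_j\big)z_j^2+\sum_{\ell=1}^m\gamma_\ell\Big(\sum_{j\in S}n_jz_jv_\ell^j\Big)^2>0.
$$

(i) Let $T_1$ be the convex hull of $\cK/\theta$ and
$$
\psi_1(t)=(s+\chi)t+\chi\dist(t,\cK/\theta),
$$
which is increasing. For $j\in S'$, let $T_j=z_jT_1$ and $\psi_j(t)=st$. Given $t_1\in T_1$, the conditions~\eqref{eq:VI} for $j\in S'$ are solved by $t_j=z_jt_1$. This solution is unique because $\tilde M_{S'}$ is a P-matrix. For the remaining condition, we compute
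$$
\psi_1(t_1)+(Mt)_1=\chi\dist(t_1,\cK/\theta).
$$
The endpoints of $T_1$ belong to $\cK/\theta$, so the condition holds if and only if $t_1\in\cK/\theta$. The claim follows since $K=K^0+\theta t_1$.

(ii) For $j\in S$, let $T_j=[-1,1]$. Take $\psi_j(t)=st$ on $S'$ and $\psi_1(t)=(s+\chi+\eps)t$, where $\eps>0$. The system then has the matrix $\hat M$ obtained by adding $\chi+\eps$ to $\tilde M_{11}$. This is a P-matrix with $\det\hat M=\eps\det\tilde M_{S'}$. For small $\delta$, the unique equilibrium is therefore given by $\hat Mt=-\delta(\beta_jv_0^j)_j$. Write
$$
\hat M=F+(\beta_jv_0^j)_j\,(n_jv_0^j)_j^\top,
$$
so that $Ft=-(\beta_jv_0^j)_j\,\Delta K$ with $\Delta K=\delta+\sum_jn_jv_0^jt_j$. The matrix $\diag(n_j)F$ is symmetric and positive definite, also at $\eps=0$. The determinant formula for a rank-one perturbation yields $\Delta K/\delta=\det F/\det\hat M$, which tends to infinity as $\eps\to0$.
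\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:beliefs}\,(ii)]
Group the firms into $p$ types by their beliefs. Use the technology of Example~\ref{ex:menu} with $r_j=\beta_j^{-1/2}$, let $v^j$ be the move that runs process $j$ at unit level, and let $\gamma_1=1$. Then $w^j=(r_j,1)$ and $\ip{w^j,w^{j'}}_j=1+\alpha_j/\alpha_{j'}$. Thus $M-2I$ has rank at most two, and Sylvester's determinant identity gives
$$
\det M=2^{p-2}\det\begin{pmatrix}n+2&\sum_jn_j\alpha_j\\ \sum_jn_j/\alpha_j&n+2\end{pmatrix}=2^{p-2}\big((n+2)^2-H\big).
$$
If $H>(n+2)^2$, apply Lemma~\ref{le:any}\,(i); an interval $\cK$ yields a continuum. If $H=(n+2)^2$, apply Lemma~\ref{le:sort} with $T_j=[-1,1]$ and $\psi_j=0$. Every small vector in the kernel of $M$ solves~\eqref{eq:VI}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tech}\,(ii)]
Take a reshuffle $(J,v^1,\dots,v^p)$ with leakage ratio $\kappa^*$. The rows $(v^j_\ell)_j$ for $\ell\in J$ span a space of dimension $p-1$. After discarding redundant elements of $J$, we may assume that $|J|=p-1$. The matrix $W$ in~\eqref{eq:det} is then invertible and $W^{-1}\e_0=(1,\dots,1)$.

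Since $\kappa>\kappa^*$, the sum $\sum_j\beta_jv_0^j$ is negative if we put $\beta_j=\kappa$ where $v_0^j<0$ and $\beta_j=1$ elsewhere. Perturb the $\beta_j$ within $[1,\kappa]$ so that they are distinct and the sum remains negative. Let $n_j=\nu$ for all $j$, $\gamma_\ell=1$ for $\ell\in J$, and $\gamma_\ell=1/\nu$ otherwise. As $\nu\to\infty$,
\begin{equation}\label{eq:limit}
M/\nu\to W_\beta^\top W.
\end{equation}
By~\eqref{eq:det}, the limit has determinant $(\det W)^2\sum_j\beta_jv_0^j<0$. Hence Lemma~\ref{le:any}\,(i) applies for large $\nu$.
\end{proof}

\section{Proofs for Section~\ref{se:cs}}\label{ap:cs}

\begin{proof}[Proof of Theorem~\ref{th:subst}]
(a)(i) We have $H(\beta_1,\dots,\beta_n)\le(n+2)^2$. By the Cauchy--Schwarz inequality,
$$
H(\alpha_1,\dots,\alpha_n)\le nH(\beta_1,\dots,\beta_n)^{1/2}\le n(n+2),
$$
so the equilibrium is unique by Theorem~\ref{th:beliefs}. Increase $K_{ex}$ by $\delta>0$ and let $X=\sum_i\Delta k_i$. Divide~\eqref{eq:mono} by $\beta_i$ and sum over $i$. The terms for the goods are nonnegative by Lemma~\ref{le:form}. Hence $\sum_i(\Delta k_i)^2+X(X+\delta)\le0$, which implies $X\le0$.

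(a)(ii) Let $u$ be the vector~\eqref{eq:extremal} for $\mu_i=1/\beta_i$ and $U=1$. Then $u_i$ depends only on $\beta_i$, we have $1+u_i>0$, and Lemma~\ref{le:form} gives $\sum_iu_i(1+u_i)/\beta_i<0$. Form a configuration as in the proof of Theorem~\ref{th:beliefs}\,(ii), now with the intensities $r_j=\eps(1+u_j)/\beta_j$, which are distinct. Apply Lemma~\ref{le:sort} with $T_j=[-1,1]$ and $\psi_j=0$.

As $\eps\to0$, the matrix $M$ tends to the P-matrix $M^0_{jj'}=n_{j'}+\mathbf 1_{j=j'}$, and $(M^0u)_j=1+u_j$. For small $\eps$ and a small change $\delta$ of $K_{ex}$, the unique equilibrium solves $(Mt)_j=-\eps\delta(1+u_j)$. Thus $t=-\eps\delta(u+o(1))$, where $o(1)$ refers to $\eps\to0$ and does not depend on $\delta$. The firms' emissions change by
$$
\sum_jn_jr_jt_j=-\eps^2\delta\Big(\sum_jn_j\frac{u_j(1+u_j)}{\beta_j}+o(1)\Big),
$$
which is a positive multiple of $\delta$ for small $\eps$.

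(b)(i) Uniqueness is Theorem~\ref{th:tech}\,(i). If $K_{ex}$ increases by $\delta$, Lemmas~\ref{le:moves} and~\ref{le:minors} give $\Delta K\le\delta$; that is, $\sum_i\Delta k_i\le0$.

(b)(ii) Apply Lemma~\ref{le:any}\,(ii) to the configuration in the proof of Theorem~\ref{th:tech}\,(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:backfire}]
(i) Let $\beta_i'\ge\beta_i$ for all $i$ and suppose for contradiction that $K'>K$. Define $\tilde K_i$ by
$$
\beta_i(\tilde K_i+k_i')=\beta_i'(K'+k_i').
$$
Then $\tilde K_i\ge K'$. The optimality condition in the proof of Lemma~\ref{le:exist} shows that $y_i'=R_i(\tilde K_i,Q_1',\dots,Q_m')$, where $R_i$ is formed with the old belief $\beta_i$. By Lemma~\ref{le:moves}, $\Delta y_i$ is a sum of market parts $w$ of moves satisfying
$$
\tilde\beta_iw_0\Delta K+\sum_\ell\gamma_\ell w_\ell\Delta Q_\ell<0,\qquad\text{where}\quad\tilde\beta_i=\beta_i\frac{\tilde K_i-K}{\Delta K}>0.
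$$
Since $\kappa^*=\infty$, Lemma~\ref{le:minors} applies with the numbers $\tilde\beta_i$ and $\delta=0$. It yields $\Delta Y=0$, a contradiction.

(ii) Take the reshuffle and the configuration from the proof of Theorem~\ref{th:tech}\,(ii), but with distinct beliefs $\beta_j$ close to $1$. Their ratios are then below $\kappa^*$, so the equilibrium is unique, also after small changes of the beliefs. As the leakage ratio is finite, we may label the moves so that $v_0^1<0$. Apply Lemma~\ref{le:sort} with $T_j=[-1,1]$ and $\psi_j=0$. The equilibrium is $t=0$.

Now increase the belief of all firms of type 1 by a small $\eps>0$. By Lemma~\ref{le:sort}\,(i), the new equilibrium solves
$$
(Mt)_j+\mathbf 1_{j=1}\,\eps v_0^1\big(K+x_0^1+t_1v_0^1\big)=0,\qquad K=K^0+\nu\sum_jv_0^jt_j.
$$
If $M$ is invertible, it follows that
$$
K-K^0=-\eps v_0^1(K^0+x_0^1)\,\zeta_1+O(\eps^2),\qquad\text{where}\quad\zeta^\top=\e_0^\top W(M/\nu)^{-1}.
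$$
By~\eqref{eq:limit}, $M/\nu$ is close to $W^\top W$ when $\nu$ is large and the beliefs are close to $1$. Then $M$ is invertible and $\zeta$ is close to $W^{-1}\e_0=(1,\dots,1)$, so that $K>K^0$. If we raise the beliefs of the firms of type 1 one at a time, at least one of the steps strictly increases $K$.
\end{proof}

\section{Proof for Section~\ref{se:several}}\label{ap:several}

\begin{proof}[Proof of Theorem~\ref{th:several}]
Lemma~\ref{le:exist} holds with the same proof for $a_i=(A_{i\ell})_\ell$ and $D_i=\diag(\beta_{i0},\dots,\beta_{im})$. If~\eqref{eq:rosen} holds, multiply~\eqref{eq:mono} by $\lambda_i$, sum over $i$ and apply Lemma~\ref{le:form} in each market to obtain uniqueness.

Suppose that no weights satisfy~\eqref{eq:rosen}. Write $\mu_{i\ell}=\lambda_i\beta_{i\ell}$ and $H_\ell=H(\mu_{1\ell},\dots,\mu_{n\ell})$. Each $\log H_\ell$ is a smooth convex function of $(\log\lambda_i)_i$ and is invariant under rescaling $\lambda$. Moreover, $H_\ell\ge\max_{i,j}\mu_{i\ell}/\mu_{j\ell}$. Hence $\max_\ell\log H_\ell$ attains its minimum. At a minimizer, zero is a convex combination of the gradients of the maximal terms. That is, there are $\omega_\ell\ge0$ with sum one such that $H_\ell\ge(n+2)^2$ whenever $\omega_\ell>0$, and
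\begin{equation}\label{eq:balance}
\sum_\ell\omega_\ell\bigg(\frac{\mu_{i\ell}^{-1}}{\sum_j\mu_{j\ell}^{-1}}-\frac{\mu_{i\ell}}{\sum_j\mu_{j\ell}}\bigg)=0\quad\text{for all }i.
\end{equation}
For each market $\ell$, let $U_\ell=2(\omega_\ell/\sum_j\mu_{j\ell})^{1/2}$ and define $(u_{i\ell})_i$ by~\eqref{eq:extremal}. Then
$$
\mu_{i\ell}u_{i\ell}(u_{i\ell}+U_\ell)=\omega_\ell\bigg(\frac{(n+2)^2}{H_\ell}\,\frac{\mu_{i\ell}^{-1}}{\sum_j\mu_{j\ell}^{-1}}-\frac{\mu_{i\ell}}{\sum_j\mu_{j\ell}}\bigg).
$$
Sum over $\ell$ and use~\eqref{eq:balance}. The vectors $u_i=(u_{i\ell})_\ell$ and $U=\sum_iu_i\ne0$ then satisfy $\ip{u_i,u_i+U}_i\le0$ for all $i$.

Choose $y_i^0$ such that $y_i(t)=y_i^0+tu_i$ lies in $\R_+^{1+m}$ for $t\in[0,1]$, and let $Y(t)$ be the corresponding totals. The function
$$
\phi_i(t)=a_i\cdot u_i-\ip{u_i,Y(t)+y_i(t)}_i
$$
is affine with slope $-\ip{u_i,u_i+U}_i\ge0$. Therefore $C_i(y_i(t))=\int_0^t\phi_i(s)\,ds$, extended by $\infty$ outside the segment, is a convex cost function. (If $u_i=0$, the segment is a point and $\phi_i=0$.) At the profile $(y_i(t))_i$, each firm's marginal revenue along its segment equals its marginal cost. As profits are concave, every $t\in[0,1]$ yields an equilibrium, and these equilibria are distinct because $U\neq0$.
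\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Babiker(2005)]{Babiker}
M.~H. Babiker. Climate change policy, market structure, and carbon leakage. \emph{J. Int. Econ.}, 65(2):421--445, 2005.

\bibitem[Banaji et~al.(2007)]{BDB}
M.~Banaji, P.~Donnell, and S.~Baigent. $P$ matrix properties, injectivity, and stability in chemical reaction systems. \emph{SIAM J. Appl. Math.}, 67(6):1523--1547, 2007.

\bibitem[Craciun and Feinberg(2005)]{CF}
G.~Craciun and M.~Feinberg. Multiple equilibria in complex chemical reaction networks: I. The injectivity property. \emph{SIAM J. Appl. Math.}, 65(5):1526--1546, 2005.

\bibitem[Fiedler and Pt\'ak(1962)]{FP}
M.~Fiedler and V.~Pt\'ak. On matrices with non-positive off-diagonal elements and positive principal minors. \emph{Czechoslovak Math. J.}, 12(3):382--400, 1962.

\bibitem[Fowlie(2009)]{Fowlie}
M.~L. Fowlie. Incomplete environmental regulation, imperfect competition, and emissions leakage. \emph{Am. Econ. J. Econ. Policy}, 1(2):72--112, 2009.

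\bibitem[Harks(2026a)]{Harksa}
T.~Harks. Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games. Preprint arXiv:2607.17684, 2026a.

\bibitem[Harks(2026b)]{Harksb}
T.~Harks. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. Preprint arXiv:2611.25757, 2026b.

\bibitem[Harks and Timmermans(2018)]{HT}
T.~Harks and V.~Timmermans. Uniqueness of equilibria in atomic splittable polymatroid congestion games. \emph{J. Comb. Optim.}, 36(3):812--830, 2018.

\bibitem[Hoffman(1952)]{Hoffman}
A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49(4):263--265, 1952.

\bibitem[Levin(1985)]{Levin}
D.~Levin. Taxation within Cournot oligopoly. \emph{J. Public Econ.}, 27(3):281--290, 1985.

\bibitem[MacDougall et~al.(2017)]{MacDougall}
A.~H. MacDougall, N.~C. Swart, and R.~Knutti. The uncertainty in the transient climate response to cumulative CO$_2$ emissions arising from the uncertainty in physical climate parameters. \emph{J. Climate}, 30(2):813--827, 2017.

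\bibitem[Mas-Colell(1977)]{MC}
A.~Mas-Colell. On the equilibrium price set of an exchange economy. \emph{J. Math. Econom.}, 4(2):117--126, 1977.

\bibitem[Nutz and Stebegg(2022)]{NS}
M.~Nutz and F.~Stebegg. Climate change adaptation under heterogeneous beliefs. \emph{Math. Financ. Econ.}, 16:481--508, 2022. arXiv:2101.08424.

\bibitem[Richman and Shimkin(2007)]{RS}
O.~Richman and N.~Shimkin. Topological uniqueness of the Nash equilibrium for selfish routing with atomic users. \emph{Math. Oper. Res.}, 32(1):215--232, 2007.

\bibitem[Rockafellar(1969)]{Rock}
R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press, 1969.

\bibitem[Rosen(1965)]{Rosen}
J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33(3):520--534, 1965.

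\end{thebibliography}

\end{document}
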